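# Which ICER Does a Belief Grid Compute? An Exact Answer for Progressive Diseases Without Ties

Claude

*Autonomous unpublished manuscript*

Cost-effectiveness frontiers of partially observable Markov decision processes (POMDPs) are usually computed on a finite grid of beliefs. The smallest incremental cost-effectiveness ratio (ICER) on the grid is known to be a lower bound on the true one. We ask whether this bound can be made tight. We study discounted, infinite-horizon models in which the comparator always waits and every intervention adds cost. In a three-stage disease with incidence $p\le 1/36$, every grid with linear interpolation reports an ICER of at most $4/3$, whereas the true value is at least $1/(3\sqrt p)$. We then determine the best bound obtainable from grids for progressive diseases with any number of states. The formula assumes that the same transitions are possible under every observation and that no two states tie in their likelihoods. It shows that grids respect strong dominance between the likelihoods of hidden states but not extended dominance. For finite horizons, regular grids can require a resolution exponential in the horizon, while a geometric grid of polynomial size suffices when the number of states is fixed.

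*Key words*: partially observable Markov decision process; cost-effectiveness analysis; grid-based approximation; invariant polytope; extended dominance

## 1. Introduction

A policymaker decides whether to fund an intervention by comparing its ICER with a willingness to pay (WTP). When the intervention can be scheduled in many ways, the first quantity of interest is the smallest ICER that any schedule achieves against doing nothing. No version of the program is cost-effective at a WTP below this value.

Mohammadi et al. (2024) build the cost-effectiveness frontier by repeated ICER minimization, starting from the cheapest policy. To handle hidden health states, they replace the belief simplex with a finite grid. Their Theorem 1 shows that the grid model can attain every combination of cost and quality-adjusted life expectancy (QALE) that the true model can. The grid ICER is therefore a lower bound on the true ICER.

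One would expect a sufficiently fine grid to close the gap, as it does for net monetary benefit (NMB). However, the first ICER is the slope of the frontier at an endpoint, and slopes need not converge when curves do. A policy that intervenes only after a rare history has an ICER that does not depend on how rare the history is. If interpolation creates a belief that no patient can have, that belief can determine the grid ICER however small its probability.

In this paper, we ask which ICER the grids compute. We identify the spurious beliefs that no grid can avoid in a progressive disease, and we show that they can change the ICER by an arbitrarily large factor.

## 2. Literature Review

Lovejoy (1991) showed that linear interpolation on a grid gives optimistic values. Hauskrecht (2000) surveys regular and irregular grids, and Poupart et al. (2015) extend the bound to linear constraints. Saldi et al. (2017) prove convergence of finite approximations for discounted costs. These results concern expected totals. Their additive errors do not control a ratio whose denominator can be arbitrarily small.

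Chistikov et al. (2022) prove that the largest likelihood ratio between two labelled Markov chains cannot be approximated by any algorithm. This warns against expecting convergence for all models, but it does not say which models are affected or what a grid returns on them.

Our analysis uses invariant polyhedral cones, a classical tool in the realization theory of hidden Markov models (Heller 1965). For one matrix, existence questions are governed by dominant eigenvalues (Soittola 1976, Benvenuti and Farina 2004). For several matrices, Rodman et al. (2009) study the existence of common invariant cones, and Mejstrik and Protasov (2025) construct them for irreducible families. The triangular families of progressive diseases are reducible.

Two papers are closest to our geometric results. Fijalkow et al. (2019) ask whether an invariant finite union of polyhedra separates an orbit from a point. They prove decidability for one matrix and closed invariants, and undecidability for two matrices. Fanizza et al. (2022) use specially chosen diagonal matrices, together with a reset, to build processes whose only admissible invariant cone is a power cone. The power-cone inequality in our three-stage examples has the same origin. Thus it is known that polyhedral invariants can fail. To our knowledge, earlier work does not determine the intersection of all invariant polytopes for non-commuting triangular families.

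## 3. Contributions

Our main contribution is an exact description of that intersection for nonnegative triangular matrices with a common zero pattern and distinct positive diagonal entries (Theorem 1). The numbers of states and matrices are arbitrary. Through Proposition 1, this gives the supremum of the first ICER over all grids and all linear interpolation rules.

Second, we classify three-stage diseases, apart from a borderline case. Grids fail for some intervention precisely when the middle stage is subject to extended dominance but not strong dominance (Corollary 2). This is an open condition on the positive parameters, and the error can be arbitrarily large (Theorem 2).

Finally, we show that a finite horizon does not remove the problem for regular grids of realistic size, and we give a grid with a finite-horizon ICER guarantee (Proposition 2). All proofs are in Appendix B.

## 4. The Best ICER Bound Obtainable from Grids

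### 4.1. Model Formulation

- **States and beliefs.** The hidden states are $S=\{1,\dots,n\}$. Beliefs are row vectors in the simplex $B$, whose vertices are $e_1,\dots,e_n$. The initial belief is $b_0$. We write $\|x\|$ for the $\ell_1$ norm and $[x]=x/\|x\|$.
- **Actions and observations.** There are finitely many actions and observations. Action $0$ is to wait, and the others are interventions. The entry $M^a_o(i,j)$ is the probability of moving from $i$ to $j$ and observing $o$ under action $a$. Any remaining probability ends the process. We write $M_o=M^0_o$, and $M_w=M_{o_1}\cdots M_{o_t}$ for a word $w=o_1\cdots o_t$ of length $|w|=t$.
- **Rewards.** The column vectors $q_a$ and $c_a$ give one-period health utility and cost, including expected terminal rewards. The discount factor is $\gamma\in(0,1)$. The horizon is infinite unless stated otherwise.
- **Grids.** A grid $G$ is a finite subset of $B$ together with probability weights $\theta(g|b)$ satisfying $\sum_g\theta(g|b)g=b$ for all $b\in B$. The grid model replaces the initial belief and every posterior $b$ by a point drawn from $\theta(\cdot|b)$. Its *mesh* is the supremum of $\|g-b\|$ over pairs with positive weight.

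The comparator always waits. Let $\bar q$ and $\bar c$ be its vectors of total QALE and cost, and define

$$\alpha_a=q_a+\gamma\sum_oM^a_o\bar q-\bar q,\qquad \beta_a=c_a+\gamma\sum_oM^a_o\bar c-\bar c .$$

Then $\alpha_0=\beta_0=0$. By telescoping, the increments of a policy over the comparator are

$$\Delta q=\mathbb E\sum_t\gamma^tb_t\alpha_{a_t},\qquad \Delta c=\mathbb E\sum_t\gamma^tb_t\beta_{a_t}.\tag{1}$$

The same identities hold on a grid, because the weights preserve means.

**ASSUMPTION 1.** For every intervention $a$, all entries of $\beta_a$ are positive.

Waiting is then the cheapest policy, so it is the starting point of the iterative ICER algorithm. The first ICER is

$$\lambda^*=\inf\{\Delta c/\Delta q:\Delta q>0\},$$

with $\inf\emptyset=\infty$. We denote its counterpart on grid $G$ by $\lambda_G$.

### 4.2. Reduction to Invariant Polytopes

Let $R=\{[b_0M_w]:b_0M_w\ne0\}$ be the set of beliefs reachable by waiting, and let $K$ be its closed convex hull. A polytope $P\subset B$ is *invariant* if $[bM_o]\in P$ whenever $b\in P$ and $bM_o\neq0$. Let $H$ be the intersection of all invariant polytopes containing $b_0$. Clearly $K\subset H$.

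Let $\rho(b)\in(0,\infty]$ be the infimum of the true ICER over policies that start at $b$ and intervene immediately.

**PROPOSITION 1.** *Under Assumption 1, $\rho$ is continuous and quasi-concave, and*

$$\lambda^*=\min_{b\in K}\rho(b),\qquad \sup_G\lambda_G=\min_{b\in H}\rho(b).$$

*The supremum is unchanged if it is restricted to grids with mesh below any given positive number.*

The gap between the two ICERs therefore comes from the difference between $K$ and $H$. These sets depend only on the natural history of the disease.

### 4.3. Progressive Diseases

Let $\kappa_i(o)=M_o(i,i)$ be the probability of remaining in state $i$ and producing observation $o$.

**ASSUMPTION 2.**

(a) There is a directed graph on $S$, with a loop at every state and no other cycles, such that for every $o$ we have $M_o(i,j)>0$ exactly when $i\to j$ is an edge. Every state is reachable from the support of $b_0$.

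(b) There are no ties: $\kappa_i(o)\ne\kappa_j(o)$ for all $i\ne j$ and all $o$.

Part (a) describes an irreversible disease in which every state can persist and no observation rules out a state. Part (b) holds on an open, dense set of such models. Neither part restricts the interventions.

We say that $j$ *strongly dominates* $i$, written $j\succ i$, if $\kappa_j(o)>\kappa_i(o)$ for all $o$. We write $j\succeq i$ if $j\succ i$ or $j=i$. Let $\operatorname{cl}(F)$ be the set of states reachable from $F$, including $F$ itself. For $F=\operatorname{cl}(F)$ and $l\in F$, define

$$D_l(F)=\operatorname{cl}\{j\in F:j\succeq l\}.$$

Let $\mathcal F$ be the smallest family of sets that contains $S$ and is closed under these operations. A state $i$ is *exposed* if $\operatorname{cl}(i)\in\mathcal F$. The set $E$ of exposed states is found by a finite calculation from the graph and the order $\succ$.

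Finally, let $\Omega_i$ be the set of all limits of $[e_iM_w]$ along sequences of words with $|w|\to\infty$. These are the long-run beliefs about a patient who was once known to be in state $i$.

**THEOREM 1.** *Under Assumption 2,*

$$H=\operatorname{conv}\Big(K\cup\bigcup_{i\in E}\Omega_i\Big).$$

*If Assumption 1 also holds, then*

$$\sup_G\lambda_G=\min\Big\{\lambda^*,\ \min_{i\in E}\ \min_{b\in\Omega_i}\rho(b)\Big\}.$$

In other words, every grid behaves as though some patients had received, long ago and at no cost, a perfect diagnosis of each exposed state. Suitable grids make all other errors in the first ICER arbitrarily small. In two common settings, the exposed states are easy to list.

**COROLLARY 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) If the hidden state never changes, then $\sup_G\lambda_G$ is the smallest of $\lambda^*$ and the perfect-information ICERs $\rho(e_i)$ of the states that are not strongly dominated.*

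*(b) For a chain $1\to2\to\cdots\to n$, the first exposed stage is 1. Each subsequent exposed stage is the first later stage that the previous exposed stage does not strongly dominate.*

## 5. Clinical Case

### 5.1. Three-Stage Diseases

Consider the chain $1\to2\to3$, representing healthy, early and late stages, with $b_0=e_1$. We say that stage 2 is subject to *extended dominance* if, for some $\sigma\in[0,1]$,

$$\log\kappa_2(o)<\sigma\log\kappa_1(o)+(1-\sigma)\log\kappa_3(o)\quad\text{for all }o.\tag{2}$$

We call it *efficient* if no $\sigma$ satisfies even the weak form of these inequalities. These are the usual notions of cost-effectiveness analysis (Drummond et al. 2015), applied here to log-likelihood vectors.

**COROLLARY 2.** *Suppose this model satisfies Assumption 2.*

*(a) If stage 2 is efficient or strongly dominated, then $H=K$. Hence $\sup_G\lambda_G=\lambda^*$ for all interventions satisfying Assumption 1.*

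*(b) If stage 2 is subject to extended dominance but not strong dominance, then $H\ne K$. There is a one-time treatment satisfying Assumption 1 for which $\sup_G\lambda_G<\lambda^*$.*

In case (b), one run of observations favors early disease over health, and another favors early over late disease. Bayes' rule cannot exploit both, because the second run revives the possibility that the patient is healthy. A grid can round that probability to zero after the first run, and it then stays at zero.

### 5.2. A Stylized Example

Suppose a healthy patient develops early disease with probability $p$ per period, and early disease becomes late with probability $1/2$. A symptom appears with probabilities $0.1$, $0.5$ and $0.9$ in the three stages. The matrices for periods with and without the symptom are

$$M_+=\begin{pmatrix}0.1(1-p)&p/2&0\\0&0.25&0.45\\0&0&0.9\end{pmatrix},\qquad M_-=\begin{pmatrix}0.9(1-p)&p/2&0\\0&0.25&0.05\\0&0&0.1\end{pmatrix}.$$

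Waiting has zero reward. The only intervention is a treatment that ends the process. It costs one unit and yields one unit of health if the patient is in the early stage, and nothing otherwise. Thus $\rho(b)=1/b(2)$.

**THEOREM 2.** *Let $0<p\le1/36$.*

*(a) For every finite or infinite horizon, $\lambda^*\ge1/(3\sqrt p)$.*

*(b) For the infinite horizon, $\sup_G\lambda_G=4/3$.*

*(c) Suppose there are $T$ decision epochs and all positive coordinates of grid points are at least $1/m$, as in a regular grid of resolution $m$. If $3m^2\le p\,(5/2)^{T-2}$, then $\lambda_G\le3/2$.*

For illustration, let $p=10^{-4}$, and let the treatment cost £15,000 and yield one quality-adjusted life year. With an infinite horizon, every grid reports an ICER of at most £20,000, while the true ICER is at least £500,000. With the horizon $T=309$ used by Mohammadi et al. (2024), every regular grid of resolution up to $10^{58}$ reports at most £22,500.

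## 6. Solution Methodology for Finite Horizons

Theorem 2(c) suggests controlling the relative error in small probabilities. We do so by geometric rounding, a standard device in approximation schemes (e.g., Papadimitriou and Yannakakis 2000). Assumption 2 is not needed here.

**PROPOSITION 2.** *Consider a POMDP with $T$ decision epochs and possibly time-dependent data. Suppose Assumption 1 holds and $|\alpha_a|\le\Gamma\beta_a$ entrywise at every epoch. Suppose also that all positive entries of $b_0$ and of the matrices $M^a_o$ are at least $\mu$. For each $\varepsilon\in(0,1]$, there is an explicit grid with at most $n(N+2)^{n-1}$ points, where*

$$N=\big\lceil 2T+8T^2\varepsilon^{-1}\ln(1/\mu)\big\rceil,$$

*such that*

$$\frac1{\lambda^*}\le\frac1{\lambda_G}\le\frac1{\lambda^*}+\varepsilon\Gamma .$$

The guarantee concerns health gained per unit of cost, and it holds however small the QALE gain of the optimal policy may be. The grid does not depend on the rewards.

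## 7. Discussion and Conclusion

Our results do not contradict the convergence of grid values. By Eq. (3) below, a grid of mesh $\varepsilon$ has NMB error $O(\varepsilon)$. A grid policy with ICER $\lambda<\lambda^*<\infty$ therefore gains only $O(\varepsilon/(\lambda^*-\lambda))$ in QALE. As the grid is refined, the spurious part of the frontier becomes shorter, but its slope need not become correct. Agreement between two resolutions is consequently not enough to validate a reported WTP threshold. Evaluating the corresponding policy in the true model remains a valid way to obtain an upper bound.

Our study has limitations. We treat only the first ICER, whose comparator always waits. Theorem 1 gives the supremum over all grids, and a particular sequence of regular grids may do worse. The example in Section 5.2 is not calibrated to data. Finally, the hearing-loss model of Mohammadi et al. (2024) lies outside Assumption 2, since hearing deteriorates only during exacerbations, and we do not claim that its numerical conclusions are affected. Extending the formula to such event-driven models and to later breakpoints remains open.

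## Appendix A. Table of Notations

| Symbol | Description |
|---|---|
| $\lambda^*$, $\lambda_G$ | First ICER in the true model and on grid $G$ |
| $\rho(b)$ | Best ICER when intervening immediately at $b$ |
| $R$, $K$ | Beliefs reachable by waiting, and their closed convex hull |
| $H$ | Intersection of the invariant polytopes containing $b_0$ |
| $\kappa_i(w)$ | Diagonal entry $M_w(i,i)$ |
| $\operatorname{cl}(F)$, $\operatorname{anc}(F)$ | States reachable from $F$, and states from which $F$ is reachable (both include $F$) |
| $\mathcal F$, $E$ | Sets generated from $S$ by the operations $D_l$, and exposed states |
| $\Omega_i$ | Long-run beliefs starting from $e_i$ |
| $x(U)$ | $\sum_{j\in U}x_j$ |
| $y^+$, $y^-$ | $\max(y,0)$ and $\max(-y,0)$ |

## Appendix B. Proofs

### B.1. Reduction to Invariant Polytopes

**Proof of Proposition 1:** For $\lambda\ge0$, let $V_\lambda(b)$ be the supremum of $\lambda\Delta q-\Delta c$ over policies starting at $b$. Let $W_\lambda(b)$ be the supremum over those that intervene immediately. Both are suprema of uniformly bounded linear functions of $b$, so they are convex and Lipschitz.

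By Eq. (1), $\Delta q$ is bounded, and $\Delta c$ is bounded away from zero for policies that intervene immediately. Therefore

$$\rho(b)\ge\lambda\iff W_\lambda(b)\le0,\qquad \rho(b)>\lambda\iff W_\lambda(b)<0 .$$

The first set of beliefs is closed and convex, and the second is open. Thus $\rho$ is quasi-concave and continuous.

If $W_\lambda\le0$ on $R$, conditioning on the first intervention shows that every policy has $\lambda\Delta q-\Delta c\le0$. If $W_\lambda(b)>0$ for some $b\in R$, a policy that departs from waiting only after one history leading to $b$ can achieve a positive value. Hence $\lambda^*=\inf_R\rho=\min_K\rho$.

Define $V^G_\lambda$ and $W^G_\lambda$ similarly on a grid, and let $R_G$ be the set of grid points reachable by waiting. The same argument shows that $\lambda_G\ge\lambda$ exactly when $W^G_\lambda\le0$ on $R_G$.

Let $\varepsilon$ be the mesh and $L$ the Lipschitz constant of $V_\lambda$. Interpolation raises $V_\lambda$ by an amount between $0$ and $L\varepsilon$. As in Lovejoy (1991), monotonicity and contraction of the Bellman operator give, on $G$,

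$$0\le V^G_\lambda-V_\lambda\le\frac{\gamma L\varepsilon}{1-\gamma},\qquad 0\le W^G_\lambda-W_\lambda\le\frac{\gamma L\varepsilon}{1-\gamma}.\tag{3}$$

The polytope $\operatorname{conv}R_G$ is invariant and contains $b_0$, so it contains $H$. By the lower bound in Eq. (3) and quasi-concavity, $\lambda_G\le\min_{R_G}\rho\le\min_H\rho$.

Conversely, let $\lambda<\min_H\rho$. Invariant polytopes containing $b_0$ are closed under finite intersections. By compactness, one of them, say $P$, lies in the open set $\{W_\lambda<0\}$. Interpolate beliefs in $P$ using a fine triangulation of $P$, and all other beliefs using a fine triangulation of $B$. Then $R_G\subset P$. For sufficiently small mesh, Eq. (3) gives $W^G_\lambda<0$ on $R_G$, so $\lambda_G\ge\lambda$. ■

### B.2. Progressive Diseases

Throughout this section, Assumption 2 holds. Fix $\mu,\eta\in(0,1)$ such that all positive entries of the $M_o$ are at least $\mu$, and $\kappa_i(o)\le\eta\,\kappa_j(o)$ whenever $j\succ i$. Note that $\kappa_i(w)=\prod_k\kappa_i(o_k)$ and that

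$$\mu^{|u|}\|z\|\le\|zM_u\|\le\|z\|\quad\text{for }z\ge0 .$$

The *weight* of a path $s_0,\dots,s_t$ under $w$ is $\prod_kM_{o_k}(s_{k-1},s_k)$.

**LEMMA 1.** *(a) There are at most $(t+2)^n$ paths with $t$ steps.*

*(b) If $t\ge n$ and $j_k\in\operatorname{cl}(j_{k-1})$ for $k=1,\dots,t$, then*

$$M_{o_1\cdots o_t}(j_0,j_t)\ge\mu^{n^2}\prod_{k=1}^t\kappa_{j_k}(o_k).$$

*Proof.* A path is determined by the number of its visits to each state, which proves (a).

For (b), choose a route $l_1\to\cdots\to l_r$ of distinct states from $j_0$ to $j_t$ that passes through all the $j_k$. Let $\tau_h$ be the first $k$ with $j_k\in\{l_h,\dots,l_r\}$, and put

$$\tau'_h=\min(\tau_h+h-1,\ t-r+h).$$

These times increase strictly from $\tau_1'=0$, do not exceed $t$, and satisfy $|\tau'_h-\tau_h|\le n-1$. Consider the path that enters $l_h$ at time $\tau'_h$. It differs from $(j_k)$ at no more than $n(n-1)$ times, and it moves at most $n-1$ times. Each of these steps contributes a factor of at least $\mu$. Every other step contributes $\kappa_{j_k}(o_k)$. ■

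An *invariant cone* is a finitely generated cone $\mathcal C\subset\mathbb R^n_+$ with $\mathcal CM_o\subset\mathcal C$ for all $o$. We say that $\mathcal C$ *carries* $F$ if $F=\operatorname{cl}(\operatorname{supp}x)$ for some nonzero $x\in\mathcal C$. In that case, $xM_u\in\mathcal C$ has support exactly $F$ whenever $|u|\ge n$. We first record two consequences of finite generation.

**LEMMA 2.** *Let $\mathcal C$ be an invariant cone.*

*(a) If $\mathcal C$ carries $F$ and $l\in F$, then $\mathcal C$ carries $D_l(F)$.*

*(b) There is a constant $C_1$ with the following property. For every $z\in\mathcal C$ and $l$ with $z_l>0$, the cone carries a set $F\ni l$ such that*

$$z_l\,\kappa_l(u)\le C_1\eta^{|u|}(zM_u)_k\quad\text{for all }k\in D_l(F)\setminus\operatorname{cl}(l)\text{ and }|u|\ge n.$$

*Proof.* (a) Suppose $D_l(F)\ne F$. Then some $j\in F$ has no other predecessor in $F$ and satisfies $j\not\succeq l$. Since there are no ties, $\kappa_j(o)<\kappa_l(o)$ for some $o$.

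Take $x\in\mathcal C$ with support $F$, and any $i\in F$ with $i\succeq l$. We have $(xM_o^t)_j=x_j\kappa_j(o)^t$ and $(xM_o^t)_i\ge x_i\kappa_l(o)^t$. The ratio of coordinate $i$ to coordinate $j$ is therefore unbounded. The vectors $xM_o^t$ are nonnegative combinations of the finitely many generators supported in $F$. Hence one of these generators has $v_i>0=v_j$.

Summing these generators over $i$ shows that $\mathcal C$ carries a set $F'$ with $D_l(F)\subset F'\subset F\setminus\{j\}$. Since $D_l(F')=D_l(F)$, the claim follows by induction on the size of $F$.

(b) Normalize the $r$ generators to have norm one. Some generator $v$ satisfies $v_l>0$ and $z\ge(z_l/r)v$. Let $F=\operatorname{cl}(\operatorname{supp}v)$. For $k$ as stated, there are $j_0\in\operatorname{supp}v$ and $j\succ l$ with $j\in\operatorname{cl}(j_0)$ and $k\in\operatorname{cl}(j)$. Lemma 1(b), applied to $j_0,j,\dots,j,k$, gives

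$$M_u(j_0,k)\ge\mu^{n^2+1}\kappa_j(u)\ge\mu^{n^2+1}\eta^{-|u|}\kappa_l(u).$$

The positive entries of the generators are bounded below, so the claim follows. ■

The next lemma shows that the long-run beliefs from $e_i$ belong to the cone as soon as it carries $\operatorname{cl}(i)$. The cone need not contain $e_i$ itself.

**LEMMA 3.** *If an invariant cone $\mathcal C$ carries $\operatorname{cl}(i)$, then $\Omega_i\subset\mathcal C$.*

*Proof.* Fix $x\in\mathcal C$ with support $\operatorname{cl}(i)$. Let $f$ be a column vector with entries in $[-1,1]$ such that $yf\ge0$ for all $y\in\mathcal C$. By separation, it suffices to show that $bf\ge0$ for $b\in\Omega_i$.

For $w=o_1\cdots o_t$ and $0\le s\le t$, define

$$z(s)=\frac{xM_{o_1\cdots o_s}}{\|xM_w\|},\qquad f(s)=M_{o_{s+1}\cdots o_t}f,\qquad \nu_l(w,s)=z_l(s)f_l(s)^- .$$

Then $z(s)\in\mathcal C$, the functional $f(s)$ is nonnegative on $\mathcal C$, and $\sum_lz_l(s)|f_l(s)|\le1$. Put

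$$\bar\nu_l=\lim_{r\to\infty}\sup\{\nu_l(w,s):|w|-s\ge r\}\in[0,1].$$

We prove that $\bar\nu_l=0$ by induction from the last states of the graph. Assume this holds for all states in $J=\operatorname{cl}(l)\setminus\{l\}$.

Fix $L\ge n$ and consider $s\le t-L$. Write $u=o_{s+1}\cdots o_{s+L}$, $z=z(s)$, $z'=zM_u$ and $f'=f(s+L)$. By Lemma 1(b), $M_u(l,j)\ge\zeta\kappa_l(u)$ for $j\in J$, where $\zeta=\mu^{n^2+1}$. Also, $z_lM_u(l,j)\le z'_j$. Expanding $f(s)=M_uf'$ gives

$$\nu_l(w,s)\le z_l\kappa_l(u)\Big((f'_l)^--\zeta\sum_{j\in J}(f'_j)^+\Big)^++\sum_{j\in J}\nu_j(w,s+L).\tag{4}$$

The first term vanishes unless $z_l>0$ and $f'_l<0$. In that case, take $F$ from Lemma 2(b). By Lemma 2(a), some $y\in\mathcal C$ has support $D_l(F)$, and we may fix one such vector for each carried set in advance. From $yf'\ge0$ we obtain $k\in D_l(F)\setminus\{l\}$ with

$$(f'_l)^-\le C_2(f'_k)^+,$$

where $C_2\ge1$ depends only on $\mathcal C$. There are two cases.

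- If $k\in J$, the first term of Eq. (4) is at most $(1-\zeta/C_2)\,\nu_l(w,s+L)$.
- If $k\notin J$, Lemma 2(b) bounds it by $C_1C_2\eta^Lz'_k(f'_k)^+\le C_1C_2\eta^L$.

Letting $t-s\to\infty$ and using the induction hypothesis gives

$$\bar\nu_l\le\max\{(1-\zeta/C_2)\bar\nu_l,\ C_1C_2\eta^L\}.$$

Since $L$ is arbitrary, $\bar\nu_l=0$.

Taking $s=0$ and $l=i$ shows that $(e_iM_wf)^-/\|xM_w\|\to0$ as $|w|\to\infty$. For $|u|=n$, we have $xM_u\le\mu^{-n}\|x\|\,e_iM_u$ entrywise. Thus $\|xM_w\|\le\mu^{-n}\|x\|\|e_iM_w\|$ for $|w|\ge n$. Therefore $([e_iM_w]f)^-\to0$, as required. ■

For the reverse inclusion in Theorem 1, we need a cone that carries only the sets forced by Lemma 2 and their unions.

**LEMMA 4.** *There is an invariant cone containing $b_0$ that carries only unions of members of $\mathcal F$.*

*Proof.* Call $(i,U)$ a *blocking pair* if $U=\operatorname{anc}(U)$, $i\notin U$, and every member of $\mathcal F$ containing $i$ meets $U$. Define the polyhedral cone

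$$\mathcal C_\Lambda=\{x\ge0:\ x_i\le\Lambda\,x(U)\text{ for all blocking pairs }(i,U)\}.$$

In a blocking pair, $U$ is nonempty because $S\in\mathcal F$, so $U$ meets the support of $b_0$. Hence $b_0\in\mathcal C_\Lambda$ for large $\Lambda$.

Let $x\in\mathcal C_\Lambda$ and $F=\operatorname{cl}(\operatorname{supp}x)$. If $x_i>0$, then $(i,S\setminus F)$ is not blocking, so some member of $\mathcal F$ contains $i$ and lies in $F$. Thus $F$ is a union of members of $\mathcal F$.

We now show that $\mathcal C_\Lambda$ is preserved by all words of a suitable length $t$. Fix $x\in\mathcal C_\Lambda$, a blocking pair $(i,U)$, and $w=o_1\cdots o_t$. For a path $s_0,\dots,s_t=i$, define

$$U_t=U,\qquad U_{k-1}=\operatorname{anc}\{j\in U_k:j\succeq s_k\}.$$

These sets are contained in $U$ and have two properties.

First, every $F\in\mathcal F$ containing $s_k$ meets $U_k$. This holds for $k=t$. Suppose it holds for $k$, and let $s_{k-1}\in F$. Then $s_k\in F$, and $D_{s_k}(F)\in\mathcal F$ meets $U_k$. Since $U_k$ contains all its ancestors, some $j\in F\cap U_k$ satisfies $j\succeq s_k$. This $j$ belongs to $U_{k-1}$.

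Second, suppose $s_k\notin U_k$ for all $k>\tau$, and put $d=t-\tau$. Then for every $j\in U_\tau$,

$$\prod_{k>\tau}M_{o_k}(s_{k-1},s_k)\le C_3\,\eta^{d}\,(e_jM_{o_{\tau+1}\cdots o_t})(U),\tag{5}$$

where $C_3$ depends only on $n$, $\mu$ and $\eta$. To see this, start from $j_\tau=j$ and successively choose $j_k\in U_k\cap\operatorname{cl}(j_{k-1})$ with $j_k\succeq s_k$. As $s_k\notin U_k$, we have $j_k\succ s_k$. The path moves fewer than $n$ times, so the left side of Eq. (5) is at most

$$\mu^{-n}\prod_{k>\tau}\kappa_{s_k}(o_k)\le\mu^{-n}\eta^d\prod_{k>\tau}\kappa_{j_k}(o_k).$$

For $d\ge n$, Eq. (5) follows from Lemma 1(b). For $d<n$, it follows because $j\in U$ makes the last factor in Eq. (5) at least $\mu^n$.

We sum over the paths ending at $i$ in two groups.

- Suppose $s_k\in U_k$ for some $k$, and let $\tau$ be the last such time. Apply Eq. (5) with $j=s_\tau$. There are at most $(d+2)^n$ possible tails for each $\tau$. Summing over prefixes, tails and $\tau$, these paths contribute at most $C_4(xM_w)(U)$ to $(xM_w)_i$, where $C_4=C_3\sum_{d\ge0}(d+2)^n\eta^d$.
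- Otherwise, $(s_0,U_0)$ is a blocking pair by the first property, so $x_{s_0}\le\Lambda x(U_0)$. Applying Eq. (5) with $\tau=0$ to each $j\in U_0$ shows that the path contributes at most $\Lambda C_3\eta^t(xM_w)(U)$.

Consequently,

$$(xM_w)_i\le\big(C_4+\Lambda C_3(t+2)^n\eta^t\big)(xM_w)(U).$$

Choose $t\ge1$ with $C_3(t+2)^n\eta^t\le1/2$, and choose $\Lambda\ge2C_4$ large enough that $b_0\in\mathcal C_\Lambda$. Then $\mathcal C_\Lambda M_w\subset\mathcal C_\Lambda$ whenever $|w|=t$. The cone $\sum_{|u|<t}\mathcal C_\Lambda M_u$ is therefore invariant. It has the required property because multiplication by $M_u$ preserves $\operatorname{cl}(\operatorname{supp}x)$. ■

**Proof of Theorem 1:** Let $H'=\operatorname{conv}(K\cup\bigcup_{i\in E}\Omega_i)$, which is compact.

*$H'\subset H$.* The cone over any invariant polytope containing $b_0$ carries $S$. By Lemma 2(a), it carries every member of $\mathcal F$. By Lemma 3, the polytope contains $\Omega_i$ for every $i\in E$. It also contains $K$.

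*$H\subset H'$.* Let $\mathcal C$ be the cone of Lemma 4, and let $v$ range over its generators. For $t\ge1$, define

$$P_t=\operatorname{conv}\big(\{[b_0M_w]:|w|<t\}\cup\{[vM_w]:|w|=t\}\big).$$

This polytope contains $b_0$. It is invariant because $b_0$ and all vectors $vM_o$ lie in $\mathcal C$. Hence $H\subset P_t$, and it suffices to show that the distance from $[vM_w]$ to $H'$ tends to zero uniformly as $|w|\to\infty$.

We first show that paths avoiding $E$ are negligible. Let $l\notin E$, and let $\mathcal C$ carry $F\ni l$. There is $F_0\in\mathcal F$ with $l\in F_0\subset F$. Since $\operatorname{cl}(l)\notin\mathcal F$, we have $D_l(F)\supset D_l(F_0)\supsetneq\operatorname{cl}(l)$. Lemma 2(b) therefore gives

$$z_l\kappa_l(u)\le C_1\eta^{|u|}\|zM_u\|\qquad(z\in\mathcal C,\ l\notin E,\ |u|\ge n).\tag{6}$$

Choose $\xi\ge1$ with $\mu^{-n/\xi}\le\eta^{-1/2}$. Consider a path with $t$ steps that avoids $E$, and let $d_1,d_2,\dots$ be its numbers of visits to its successive states. Choose $h$ maximizing $d_h\xi^h$. Then $d_h\ge t/(n\xi^n)$, and at most $nd_h/\xi$ steps follow the last visit to the $h$th state.

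For large $t$, apply Eq. (6) to the stay in that state, with $z$ equal to $v$ multiplied by the preceding matrices. The contribution of the path to $\|vM_w\|$ is at most

$$C_1\eta^{d_h-1}\mu^{-nd_h/\xi}\|vM_w\|\le C_1\eta^{d_h/2-1}\|vM_w\|.$$

By Lemma 1(a), all paths avoiding $E$ together contribute at most $\varepsilon_t\|vM_w\|$, where $\varepsilon_t\to0$ independently of $v$ and $w$.

Now fix $L$. Paths that avoid $E$ up to time $t-L$ contribute at most $\varepsilon_{t-L}\mu^{-L}\|vM_w\|$. Group the remaining paths by the time and state of their first visit to $E$. Their total contribution to $vM_w$ is a nonnegative combination of vectors $e_iM_u$ with $i\in E$ and $|u|\ge L$. By compactness, the distance from $[e_iM_u]$ to $\Omega_i$ tends to zero uniformly as $|u|\to\infty$. Letting $t\to\infty$ and then $L\to\infty$ proves $H\subset H'$.

The ICER formula follows from Proposition 1 and the quasi-concavity of $\rho$. ■

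**Proof of Corollary 1:** (a) Here $\mathcal F$ consists of $S$ and the sets $\{j:j\succeq l\}$. The exposed states are thus the undominated ones, and $\Omega_i=\{e_i\}$.

(b) Let $l_1=1<l_2<\cdots$ be the stages described. By transitivity, no stage in $[l_r,l_{r+1})$ dominates $l_{r+1}$. Hence $D_{l_{r+1}}(\operatorname{cl}(l_r))=\operatorname{cl}(l_{r+1})$, and all these stages are exposed.

Conversely, $D_l(\operatorname{cl}(l_r))=\operatorname{cl}(j)$, where $j$ is the first stage from $l_r$ onward with $j\succeq l$. No stage in $[l_r,j)$ dominates $j$. Every unlisted stage is dominated by the last listed stage before it, so $j$ is listed. ■

### B.3. Clinical Case

**Proof of Corollary 2:** Suppose $\kappa_i(u)$ is strictly the largest diagonal entry of $M_u$. Then $(M_u/\kappa_i(u))^t$ converges. By Lemma 1, the first row of its limit has support $\operatorname{cl}(i)$. Hence $K$ contains a point with that support.

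(a) We always have $\Omega_1\subset K$ and $\Omega_3=\{e_3\}$. We check the other exposed stages using Corollary 1(b).

- Suppose $1\succ2$. Then $2\notin E$. If $3\in E$, some $o$ has $\kappa_3(o)>\kappa_1(o)>\kappa_2(o)$, so $e_3\in K$.
- Suppose $3\succ2$ and $1\not\succ2$. Some $o$ has $\kappa_3(o)>\kappa_2(o)>\kappa_1(o)$, so $e_3\in K$. Lemma 1(b) gives $\Omega_2=\{e_3\}$.
- Suppose stage 2 is efficient. The minimax theorem gives a distribution on observations under which $\log\kappa_2$ has a strictly larger mean than both $\log\kappa_1$ and $\log\kappa_3$. A nearby rational distribution gives a word $u$ for which $\kappa_2(u)$ is strictly largest. Thus $K\cap\{b(1)=0\}$ contains a point with support $\{2,3\}$. This set is an invariant segment, possibly degenerate, and hence an invariant polytope. Lemma 3 gives $\Omega_2\subset K$. If $3\in E$, then $2\not\succ3$, and Lemma 2(a) gives $e_3\in K$.

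In each case, Theorem 1 gives $H=K$.

(b) Here $2\in E$, and Eq. (2) holds with $0<\sigma<1$. Some $o$ has $\kappa_2(o)>\kappa_3(o)$. Therefore $[e_2M_o^t]$ converges to a point $b^*\in H$ with $b^*(1)=0<b^*(2)$.

For $x=e_1M_w$ with $|w|\ge2$, we have $x_3\ge\mu^2x_1$. Put $Y=x_2/(x_1^\sigma x_3^{1-\sigma})$. One more observation gives $x_1'=\kappa_1(o)x_1$, $x_2'\le\kappa_2(o)x_2+x_1$ and $x_3'\ge\kappa_3(o)x_3$. By Eq. (2), $Y'\le\eta'Y+\mu^{-3}$ for a fixed $\eta'<1$, so $Y$ is bounded. The finitely many shorter words have $x_1>0$. Hence $R$ lies in a set $\{b:b(2)\le C\,b(1)^\sigma\}$. This set is closed and convex and excludes $b^*$, so $b^*\notin K$.

Choose $\alpha$ with $b^*\alpha>\max_Kb\alpha$. By adding a constant to its entries, we may take $\alpha>0$. Let waiting have zero reward, and let the only intervention end the process with health reward $\alpha$ and unit cost. Then $\rho(b)=1/(b\alpha)$, and Proposition 1 gives the strict gap. ■

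**Proof of Theorem 2:** (a) For $x=e_1M_w$, put $y=x_2/2+x_3$. We claim that

$$x_2^2\le36\,p\,x_1y.\tag{7}$$

This holds at $e_1$. Let $k_1$ and $k_3$ be the probabilities of the next observation in stages 1 and 3, so that $k_1k_3=0.09$ and $k_1\ge0.1$. The update satisfies

$$x_1'=(1-p)k_1x_1,\qquad x_2'=\frac{x_2}4+\frac{px_1}2,\qquad y'\ge k_3y+\frac{px_1}4 .$$

By Eq. (7) and the Cauchy–Schwarz inequality,

$$(x_2')^2\le\Big(\frac9{4k_3}+1\Big)px_1\Big(k_3y+\frac{px_1}4\Big)\le\frac{25+10}{1-p}\,p\,x_1'y'\le36\,p\,x_1'y'.$$

This proves the claim. Since $x_1y\le\|x\|^2/4$, every reachable belief has $b(2)\le3\sqrt p$. Every policy therefore has $\Delta q\le3\sqrt p\,\Delta c$.

(b) Assumption 2 holds and no stage strongly dominates another, so $E=S$. On the edge $b(1)=0$, the ratio $r=b(3)/b(2)$ becomes $0.2+0.4r$ after a period without the symptom and $1.8+3.6r$ after a period with it. Its smallest limiting value is $1/3$. Hence the maximum of $b(2)$ on $\Omega_2$ is $3/4$. On $K\supset\Omega_1$ it is at most $1/2$ by (a), and on $\Omega_3$ it is zero. Theorem 1 gives the result.

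(c) By linearity, the true posterior after a word is a convex combination of the grid points reachable after that word. The same holds when the process starts at a grid point.

After $t\ge1$ consecutive symptoms, the true posterior satisfies $b(2)/b(1)\ge2p(5/2)^t$. Let $t$ be the first integer for which this lower bound exceeds $m$. Then $(5/2)^{t-1}\le m/(2p)$, and the hypothesis implies $t\le T-1$. Some grid point $g$ reachable at time $t$ has $g(2)>m\,g(1)$. This forces $g(1)=0$ and $g(3)/g(2)\le m$.

Starting from $g$, consider $T-1-t$ periods without the symptom. The resulting true posterior has

$$r\le\frac13+m\Big(\frac25\Big)^{T-1-t}\le\frac13+\frac{m^2}{2p}\Big(\frac25\Big)^{T-2}\le\frac12 .$$

Hence some grid point reachable at the last epoch, $T-1$, has second coordinate at least $2/3$. Treating only at that point and time gives an ICER of at most $3/2$. ■

### B.4. Finite Horizons

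**Proof of Proposition 2:** Put $\delta=\varepsilon/(8T)$. Let $G$ consist of the normalizations of all nonzero vectors with entries in $\{0,1,e^{-\delta},\dots,e^{-N\delta}\}$. Scaling the largest entry to one gives the stated bound on its size.

Suppose all positive entries of $b$ are at least $e^{-N\delta}$. Round each of them randomly to an adjacent power of $e^{-\delta}$, preserving its mean, and call the resulting vector $v$. Define

$$\theta(g|b)=\mathbb E\big[\|v\|\,\mathbb 1_{\{[v]=g\}}\big].$$

These weights sum to one and have mean $b$. Whenever $\theta(g|b)>0$, we have entrywise

$$e^{-2\delta}b\le g\le e^{2\delta}b.\tag{8}$$

Use any valid weights for other beliefs. They are never needed, because by induction the positive entries of a posterior encountered at time $t<T$ are at least $\mu(\mu e^{-2\delta})^t\ge e^{-N\delta}$.

Given a grid policy, construct a true policy that keeps a private grid point. It draws $g_0$ from $\theta(\cdot|b_0)$ and acts as the grid policy would. After action $a$ and observation $o$, it draws its next point from $\theta(\cdot|[gM^a_o])$. This is well defined because rounding preserves supports.

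Consider a history $(g_0,a_0,o_1,g_1,\dots,g_t,a_t)$ with matrices $M^{(1)},\dots,M^{(t)}$. Let $\omega$ be the product of its action probabilities and interpolation weights. In Eq. (1), the row vectors multiplying $\gamma^t\alpha_{a_t}$ and $\gamma^t\beta_{a_t}$ for this history are

$$\omega\,b_0M^{(1)}\cdots M^{(t)}\qquad\text{and}\qquad\omega\Big(\prod_{k=1}^t\|g_{k-1}M^{(k)}\|\Big)g_t$$

in the true and grid models, respectively. By Eq. (8) and induction, they agree entrywise within a factor of $e^{2\delta T}=e^{\varepsilon/4}$.

Suppose the policy intervenes with positive probability. In either model, $\Delta q/\Delta c$ is an average of the numbers $\alpha_a(i)/\beta_a(i)\in[-\Gamma,\Gamma]$, weighted by their shares of $\Delta c$. The two sets of shares agree within a factor of $e^{\varepsilon/2}$. The averages therefore differ by at most $\Gamma(e^{\varepsilon/2}-1)\le\varepsilon\Gamma$. Taking the supremum over grid policies proves $1/\lambda_G\le1/\lambda^*+\varepsilon\Gamma$.

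The other inequality follows from Theorem 1 of Mohammadi et al. (2024), which states that every vector of expected total rewards attainable in the true model is attainable in the grid model. ■
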